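# A SHORT PROOF OF THE STABILIZATION THEOREM FOR VECTOR CONTROL LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Jiang showed that a single-input, control-affine system with disturbances in a compact set is globally stabilizable by feedback if it admits a vector robust control Lyapunov function. This paper gives a short, self-contained proof of their theorem for all three of its control sets: the line, a half-line and a compact interval. The gains determine a nested family of compact sets, and one partition of unity gives a feedback that points strictly into each of them. A compactness argument then yields uniform global asymptotic stability. No small-gain stability theorem is invoked, the gains are not modified, and no scalar Lyapunov function is constructed. The feedback is smooth away from the origin and retains at the origin the regularity of the local feedback assumed in the theorem.

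## 1. Introduction

The Artstein–Sontag theorem [1,15] converts a control Lyapunov function into a stabilizing feedback. Karafyllis and Jiang [7, Theorem 3.4] extended it to a family of functions $V_1,\dots,V_k$, each of which has to decrease only where it dominates the others through given gains. Two further functions $\eta$ and $W$ govern an initial transient. The purpose of this work is to give a simpler proof of that theorem.

The proof in [7] first enlarges the gains to make them positive definite. It then builds three feedback laws by three partitions of unity, and joins them with a local law in a seven-part formula. Stability of the closed loop is imported from the trajectory-based small-gain theory developed in [5,6]. I know of no other proof of the theorem. For the stability step, the standard alternative is a scalar Lyapunov function $\max_i\sigma_i^{-1}(V_i)$ (see [2,4,10] and the survey [3]). That method needs scalings $\sigma_i$ which are invertible, sufficiently regular, and satisfy the gain inequalities strictly. Constructing them is a substantial part of [2].

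The present proof rests on the observation that none of these three properties is needed. Let $q_i(s)$ be the largest value obtained by applying to $s$ a chain of gains that starts at index $i$. On the face $V_i=q_i(s)$ of the set

$$\Omega_s=\{x:\ \eta(x)\le 0,\ V_j(x)\le q_j(s)\text{ for all }j\},$$

the function $V_i$ automatically dominates the others. We ask the feedback to decrease $V_i$ on these faces only. This removes the need to enlarge the gains, and lets one partition of unity handle all constraints together. Continuity of the $q_i$ is then enough to carry every solution from $\Omega_s$ to a smaller set of the family.

Several ingredients are known.

- The functions $q_i$ appear in [5, (4.8)]. See also the eigenvectors of max-preserving maps in [14] and the paths of decay in [8].
- The pointwise choice of a control is Helly's theorem on the line, as in [7, Lemma 3.5]. Related conditions appear in [16].
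- Partitions of unity in feedback design go back to [1]. In [13] they are used with a barrier inequality imposed only on a boundary.
- Invariance from inward-pointing vector fields is classical [12], and so is the passage to a $KL$ estimate (see [9]).
- The smoothing device in Lemma 3.4 is that of Meyers and Serrin [11].

The contribution is the reduction to the sets $\Omega_s$, which replaces the small-gain analysis and the separate feedback constructions. Everything needed is proved below, apart from textbook facts on ordinary differential equations, mollifiers and partitions of unity.

Section 2 proves a stability criterion in which no gains appear. Section 3 states the theorem of [7] (Theorem 3.2 here) and proves it. Section 4 contains concluding remarks, and the Appendix contains the proofs of two auxiliary lemmas.

**Notation and Terminology.** The following conventions are used.

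* $\Re_+:=[0,+\infty)$ and $X:=\Re^n\setminus\{0\}$. The Euclidean norm is $|x|$, and $L_fV:=\nabla V f$.
* $N_1$ is the class of continuous non-decreasing functions $\gamma:\Re_+\to\Re_+$ with $\gamma(0)=0$. The classes $K_\infty$ and $KL$ are the usual ones. A function is radially unbounded if its sublevel sets are compact.
* $D\subset\Re^l$ is non-empty and compact. A *solution* of $\dot x=F(d,x)$, with $F$ continuous, is any maximal Carathéodory solution for any measurable $d:\Re_+\to D$. Uniqueness is not assumed. A solution that stays in a compact set is defined for all $t\ge0$.
* The system is *Uniformly Robustly Globally Asymptotically Stable* (URGAS) if there is $\sigma\in KL$ such that every solution is defined on $\Re_+$ and satisfies $|x(t)|\le\sigma(|x(0)|,t)$.

## 2. Stability by Means of Vector Lyapunov Functions

Consider the system

$$\dot x=F(d,x),\qquad x\in\Re^n,\ d\in D, \tag{2.1}$$

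where $F$ is continuous. For $V\in C^1(\Re^n)$ we write $\dot V(x):=\max_{d\in D}\nabla V(x)F(d,x)$, which is a continuous function of $x$. We use the following data.

**(A1)** The functions $V_1,\dots,V_k\in C^1(\Re^n;\Re_+)$ satisfy, for some $a_1,a_2\in K_\infty$,

$$a_1(|x|)\le\max_{1\le i\le k}V_i(x)\le a_2(|x|)\quad\text{for all }x\in\Re^n. \tag{2.2}$$

The function $\eta\in C^1(\Re^n;\Re)$ satisfies $\eta(0)<0$, and $W\in C^1(\Re^n;[1,+\infty))$ is radially unbounded. Moreover, $\delta\in C^0(\Re_+;(0,+\infty))$, and $K\in C^0(\Re_+;[1,+\infty))$ is non-decreasing.

Let $q_1,\dots,q_k\in N_1$ satisfy $q_i(s)\ge s$. Put $V_0:=\eta$ and $q_0:\equiv0$. For $s\ge0$ define

$$H_s(x):=\max_{0\le i\le k}\big(V_i(x)-q_i(s)\big),\qquad \Omega_s:=\{x:H_s(x)\le0\}. \tag{2.3}$$

By (2.2), the sets $\Omega_s$ are compact, increase with $s$, and shrink to $\Omega_0=\{0\}$ as $s\to0$. For $s>0$ they are neighborhoods of the origin. We collect their $i$-th faces in the set

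$$C_i:=\{x\in X:\ x\in\Omega_s\text{ and }V_i(x)=q_i(s)\text{ for some }s\ge0\},\qquad i=1,\dots,k. \tag{2.4}$$

**Theorem 2.1:** *With the above data, suppose that*

$$\dot V_i<0\ \text{ on }C_i\qquad(i=1,\dots,k), \tag{2.5}$$

$$\dot\eta\le-\delta(\eta)\ \text{ and }\ \dot W\le K(\eta)W\ \text{ on }\{\eta\ge0\}. \tag{2.6}$$

*Then system (2.1) is URGAS.*

**Proof:** *Step 1: Descent through the sets $\Omega_s$.* Fix $0<\alpha<\beta$. We claim that there is $\theta>0$ such that, for all $s\in[\alpha,\beta]$, $x\in\Re^n$ and $0\le i\le k$,

$$V_i(x)-q_i(s)=H_s(x)\in[-\theta,\theta]\quad\Longrightarrow\quad\dot V_i(x)<-\theta. \tag{2.7}$$

For each $i$, the pairs $(s,x)$ that violate (2.7) form a compact set, by (2.2), and these sets decrease as $\theta\downarrow0$. A pair belonging to all of them would satisfy $x\in\Omega_s$, $V_i(x)=q_i(s)$ and $\dot V_i(x)\ge0$. For $i=0$ this contradicts (2.6). For $i\ge1$ we have $V_i(x)\ge s>0$, so $x\in C_i$, and this contradicts (2.5). Hence the sets are empty for small $\theta$.

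Let $s\in[\alpha,\beta]$, and let $x(\cdot)$ be a solution with $x(0)\in\Omega_s$. The function $y(t):=H_s(x(t))$ is locally Lipschitz. At almost every $t$, it is differentiable and (2.1) holds. If $i$ attains the maximum in (2.3) at such a time, then $y-V_i(x(\cdot))$ has a minimum there, so $\dot y(t)\le\dot V_i(x(t))$. By (2.7),

$$\dot y<-\theta\quad\text{almost everywhere on }\{t:|y(t)|\le\theta\}.$$

Thus $y$ cannot cross any level in $[-\theta,\theta)$ upward, and it falls at rate at least $\theta$ until it reaches $-\theta$. In particular, the solution stays in $\Omega_s$, is defined for all $t\ge0$, and satisfies $y(1)\le-\theta$.

By uniform continuity, there is $\lambda\in(0,\alpha)$ with $q_i(s)-q_i(s-\lambda)\le\theta$ for all $i$ and all $s\in[\alpha,\beta]$. Then $H_{s-\lambda}\le H_s+\theta$, so $x(1)\in\Omega_{s-\lambda}$. Iterating, and recalling that $\alpha,\beta$ were arbitrary, we obtain:

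$$\begin{gathered}\text{every }\Omega_s\text{ with }s>0\text{ is forward invariant, and}\\ x(0)\in\Omega_\beta\ \Longrightarrow\ x(t)\in\Omega_\alpha\ \text{ for all }t\ge\lceil\beta/\lambda\rceil.\end{gathered} \tag{2.8}$$

*Step 2: The transient.* Fix $r>0$. Let $M>0$ be an upper bound for $\eta$ and $W$ on $\{|x|\le r\}$, and put

$$T:=M\big/\min_{[0,M]}\delta,\qquad E:=\{x:W(x)\le Me^{K(M)T}\}.$$

Consider a solution with $|x(0)|\le r$. As long as $\eta(x(t))$ remains positive, (2.6) shows that it decreases. It therefore lies in $(0,M]$ and falls at rate at least $\min_{[0,M]}\delta$, while $\frac{d}{dt}W(x(t))\le K(M)W(x(t))$. So this initial phase, which may be empty, lasts at most $T$, and during it the solution stays in the compact set $E$. Consequently the solution reaches $E\cap\{\eta\le0\}$ by time $T$. Since $q_i(s)\ge s$, this set lies in $\Omega_\beta$ for some $\beta>0$ that depends only on $r$. From then on (2.8) applies.

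*Step 3: The $KL$ estimate.* For $r\ge0$ and $t\in\Re$, let $\varphi(r,t)$ be the supremum of $|x(\tau)|$ over all solutions with $|x(0)|\le r$ and all $\tau\ge\max(t,0)$. It is non-decreasing in $r$ and non-increasing in $t$. By Steps 1 and 2, it is finite and tends to $0$ as $t\to+\infty$. Also $\varphi(r,0)\to0$ as $r\to0$, because the $\Omega_s$ are arbitrarily small invariant neighborhoods of the origin. Define

$$\sigma(r,t):=re^{-t}+\int_1^2\!\!\int_0^1\varphi(\xi r,t-\tau)\,d\tau\,d\xi .$$

This function is strictly increasing in $r$, non-increasing in $t$, and satisfies

$$\varphi(r,t)\le\sigma(r,t)\le re^{-t}+\varphi(2r,t-1).$$

For $r>0$ the integral is the mean of the locally bounded function $\varphi$ over $[r,2r]\times[t-1,t]$, so it is continuous. The upper bound gives continuity at $r=0$, $\sigma(0,t)=0$, and decay in $t$. Hence $\sigma\in KL$ and (2.1) is URGAS. $\lhd$

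**Discussion and Explanations:**

**(a)** The $q_i$ may be constant on intervals and need not be Lipschitz. They are never inverted or differentiated, because $s$ is held fixed during each unit of time.

**(b)** We have $V_i>0$ on $C_i$. Indeed, $V_i(x)=0$ in (2.4) would force $s=0$ and hence $x=0$.

**(c)** Each $C_i$ is closed in $X$. Along a convergent sequence in $C_i$, the parameters $s\le q_i(s)=V_i(x)$ are bounded, so we can pass to the limit in (2.4) along a subsequence.

## 3. Feedback from Vector Robust Control Lyapunov Functions

Consider the control system

$$\dot x=f(d,x)+g(x)u,\qquad x\in\Re^n,\ d\in D,\ u\in U, \tag{3.1}$$

where $f$ and $g$ are continuous and $f(d,0)=0$ for all $d\in D$. The control set is one of

**(P1)** $U=\Re$,  **(P2)** $U=[-a,+\infty)$,  **(P3)** $U=[-a,b]$,

with $a,b\ge0$.

Take data as in (A1), a continuous positive definite function $\rho:\Re_+\to\Re_+$, a constant $\varepsilon>0$, and gains $\gamma_{i,j}\in N_1$ ($1\le i,j\le k$) with $\gamma_{i,i}\equiv0$. To treat all inequalities alike, put $V_0:=\eta$ and $V_{k+1}:=W$. Attach to each index a region $S_i$ and a rate $\mu_i$:

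$$\begin{aligned}
S_0&:=\{\eta\ge0\}, & \mu_0&:=\delta(\eta),\\
S_i&:=\Big\{\eta\le\varepsilon,\ \max_{1\le j\le k}\gamma_{i,j}(V_j)\le V_i\Big\}, & \mu_i&:=\rho(V_i)\qquad(1\le i\le k),\\
S_{k+1}&:=\{\eta\ge0\}, & \mu_{k+1}&:=-K(\eta)W.
\end{aligned}$$

Wherever $\mu_i$ is defined, and in particular on $S_i$, we have the continuous functions

$$A_i:=\max_{d\in D}L_fV_i+\mu_i,\qquad B_i:=L_gV_i\qquad(0\le i\le k+1).$$

**Definition 3.1 ([7]):** *The family $V_1,\dots,V_k$ is a Vector Robust Control Lyapunov Function (VRCLF) for (3.1) if there are data as above with the following properties. In (V1)–(V3), the indices range over $0,\dots,k+1$.*

**(V1)** *If $x\in S_i$ and $B_i(x)=0$, then $A_i(x)\le0$.*

**(V2)** *If $x\in S_i\cap S_j$ and $B_i(x)B_j(x)<0$, then $A_i(x)\le\frac{B_i(x)}{B_j(x)}A_j(x)$.*

**(V3)** *In cases (P2) and (P3), if $x\in S_i$ and $B_i(x)>0$, then $A_i(x)-aB_i(x)<0$. In case (P3), if $x\in S_i$ and $B_i(x)<0$, then $A_i(x)+bB_i(x)<0$.*

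**(V4)** *For all distinct $i_1,\dots,i_m\in\{1,\dots,k\}$ with $m\ge2$, and all $s>0$,*

$$(\gamma_{i_1,i_2}\circ\gamma_{i_2,i_3}\circ\dots\circ\gamma_{i_m,i_1})(s)<s.$$

**(V5)** *There are an open neighborhood $N$ of $0$, an order $\nu\in\{0,1,2,\dots\}\cup\{\infty\}$, and a locally Lipschitz $\kappa\in C^\nu(N;U)$ with $\kappa(0)=0$, such that $A_i(x)+B_i(x)\kappa(x)\le0$ whenever $x\in N$, $1\le i\le k$ and $\max_j\gamma_{i,j}(V_j(x))\le V_i(x)$.*

This is Definitions 3.1–3.3 of [7] in condensed notation, with the following correspondence.

| Here | Formulas in [7] |
|---|---|
| (2.2) | (3.2) |
| (V1) | (3.3), (3.5), (3.6) |
| (V2) | (3.4), (3.7), (3.8), (3.9) |
| (V3) | (3.12)–(3.17) |
| (V4) | (3.10) |
| (V5) | (3.11) |

The order of $i$ and $j$ in (V2) is immaterial, since its conclusion is equivalent to $|B_j|A_i+|B_i|A_j\le0$.

The main result can now be stated.

**Theorem 3.2 (Theorem 3.4 in [7]):** *Suppose that system (3.1), under one of (P1), (P2), (P3), admits a VRCLF, and let $\nu$ be as in (V5). Then there is a locally Lipschitz function $\tilde k\in C^\nu(\Re^n;U)\cap C^\infty(X;U)$ with $\tilde k(0)=0$ such that (3.1) with $u=\tilde k(x)$ is URGAS.*

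In [7] a one-sided Lipschitz hypothesis (H), which ensures uniqueness of solutions, is also assumed. We do not need it, because our estimate holds for every solution.

We use two lemmas, both proved in the Appendix. The first is the only place where the small-gain conditions enter.

**Lemma 3.3:** *Under (V4), there are $q_1,\dots,q_k\in N_1$ such that $q_i(s)\ge s$ and $\gamma_{i,j}(q_j(s))\le q_i(s)$ for all $1\le i,j\le k$ and $s\ge0$.*

The second is a selection lemma that involves no dynamics.

**Lemma 3.4:** *Let $G\subseteq X\times\Re$ be open, and suppose that each section $G(x):=\{u:(x,u)\in G\}$, $x\in X$, is convex and meets $U$. Let $\kappa$ be a locally Lipschitz, $U$-valued function of class $C^\nu$ near $0$, with $\kappa(0)=0$ and $\kappa(x)\in G(x)$ for all small $x\ne0$. Then there is a locally Lipschitz $\tilde k\in C^\nu(\Re^n;U)\cap C^\infty(X;U)$ with $\tilde k(0)=0$ and $\tilde k(x)\in G(x)$ for all $x\in X$.*

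**Proof of Theorem 3.2:** Take the $q_i$ from Lemma 3.3. Define $C_1,\dots,C_k$ by (2.4), and put $C_0:=C_{k+1}:=\{\eta\ge0\}$. If $1\le i\le k$, $x\in\Omega_s$ and $V_i(x)=q_i(s)$, then $\eta(x)\le0$ and

$$\gamma_{i,j}(V_j(x))\le\gamma_{i,j}(q_j(s))\le q_i(s)=V_i(x)\qquad(1\le j\le k).$$

Hence $C_i\subseteq S_i$ for all $0\le i\le k+1$. By items (b) and (c) of Section 2, each $C_i$ is a closed subset of $X$ on which $|\mu_i|>0$. Define

$$G:=\Big\{(x,u)\in X\times\Re:\ A_i(x)+B_i(x)u<\tfrac12|\mu_i(x)|\ \text{ for every }i\text{ with }x\in C_i\Big\}.$$

We check the hypotheses of Lemma 3.4.

The complement of $G$ in $X\times\Re$ is a finite union of relatively closed sets, so $G$ is open. Its sections are intervals. Near the origin we have $\eta<0$, so only the indices $1,\dots,k$ occur, and (V5) gives $\kappa(x)\in G(x)$ for small $x\neq0$.

To see that $G(x)$ meets $U$, fix $x\in X$ and consider the inequalities $A_i(x)+B_i(x)u\le0$ for those $i$ with $x\in C_i$. If $B_i(x)=0$, the inequality holds by (V1). Otherwise it bounds $u$ by $u_i:=-A_i(x)/B_i(x)$, from above if $B_i(x)>0$ and from below if $B_i(x)<0$. By (V2), no lower bound $u_j$ exceeds an upper bound $u_i$. By (V3), this remains true when the finite endpoints of $U$ are included among the bounds. So some $u\in U$ satisfies all the inequalities, and this $u$ lies in $G(x)$.

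Let $\tilde k$ be the function given by Lemma 3.4. For the closed loop $F(d,x):=f(d,x)+g(x)\tilde k(x)$ we have

$$\dot V_i=A_i+B_i\tilde k-\mu_i<\tfrac12|\mu_i|-\mu_i\quad\text{on }C_i.$$

For $1\le i\le k$ this gives $\dot V_i<0$ on $C_i$. For $i=0$ and $i=k+1$ it gives $\dot\eta<-\frac12\delta(\eta)$ and $\dot W<\frac32K(\eta)W$ on $\{\eta\ge0\}$. Theorem 2.1, with $\frac12\delta$ and $\frac32K$ in place of $\delta$ and $K$, shows that the closed loop is URGAS. $\lhd$

**Remark 3.5:** In the arXiv version of [7], formula (3.29) makes $\tilde k$ equal to the local feedback on a ball. For finite $\nu$, that construction does not by itself give the asserted smoothness on all of $X$. The mollification in Lemma 3.4 supplies it. For $\nu=\infty$ no mollification is needed.

## 4. Concluding Remarks

The stabilization theorem of [7] has been reduced to making the closed-loop vector field point into a nested family of compact sets, with a direct estimate for the transient.

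The proof uses slightly less than Definition 3.1 provides. It applies unchanged if $\varepsilon=0$, and if the strict inequalities in (V4) and in the conclusions of (V3) are replaced by non-strict ones.

As in [7], the feedback is not given by an explicit formula. For locally Lipschitz $f$ and $g$, it is noted in [7] that a converse of the theorem, with $k=1$, follows from the converse Lyapunov theorem of [9]. That converse is not part of Theorem 3.2 and is not reproved here.

## Appendix

**Proof of Lemma 3.3:** Let $q_i(s)$ be the supremum of

$$(\gamma_{j_0,j_1}\circ\dots\circ\gamma_{j_{m-1},j_m})(s)$$

over all chains $j_0=i,j_1,\dots,j_m$ in $\{1,\dots,k\}$ with $m\ge0$. For $m=0$ the value is $s$, so $q_i(s)\ge s$.

If a chain repeats an index, take two equal indices at minimal distance. The composition between them is at most the identity, by (V4) or because $\gamma_{j,j}\equiv0$. Since the gains are non-decreasing, deleting this block does not lower the value. Thus $q_i$ is the maximum over the finitely many chains without repetition, and so $q_i\in N_1$.

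Finally, prefixing $i$ to a chain that attains $q_j(s)$ gives $\gamma_{i,j}(q_j(s))\le q_i(s)$. $\lhd$

**Proof of Lemma 3.4:** Choose $r>0$ so that the hypotheses on $\kappa$ hold on a neighborhood of $\{|x|\le3r\}$, and let $L$ be a Lipschitz constant of $\kappa$ on this ball. The open sets

$$\{0<|x|<2r\}\qquad\text{and}\qquad O_u:=\{x:\ |x|>r,\ u\in G(x)\},\quad u\in U,$$

cover $X$. Take a locally finite smooth partition of unity $\psi_1,\psi_2,\dots$ on $X$ such that each $\psi_m$ has compact support in one of these sets.

If $\operatorname{supp}\psi_m\subset O_u$ for some $u\in U$, put $k_m:\equiv u$. Otherwise, let $k_m$ be the convolution of $\kappa$ with a smooth non-negative kernel of mass one, supported in a ball about $0$ of radius less than $r$. On $\{|x|<2r\}$ this function is smooth, $U$-valued and $L$-Lipschitz. As the radius tends to $0$, it converges to $\kappa$ uniformly on compact sets, together with each derivative of order at most $\nu$. The graph of $\kappa$ over $\operatorname{supp}\psi_m$ is a compact subset of the open set $G$. We can therefore choose the radius so small that $k_m(x)\in G(x)$ on $\operatorname{supp}\psi_m$ and

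$$\|\psi_m(k_m-\kappa)\|_{C^{\min(m,\nu)}}\le2^{-m},\qquad \sup|k_m-\kappa|\,|\nabla\psi_m|\le2^{-m}. \tag{A.1}$$

Define

$$\tilde k:=\sum_m\psi_mk_m\ \text{ on }X,\qquad\tilde k(0):=0.$$

This function is smooth on $X$. By convexity, $\tilde k(x)\in G(x)\cap U$ for all $x\in X$.

It remains to examine the ball $\{|x|<r\}$, where only the mollified terms contribute. On this ball, including at the origin,

$$\tilde k=\kappa+\sum_m\psi_m(k_m-\kappa).$$

By (A.1), the series converges in $C^j$ for every finite $j\le\nu$. Hence $\tilde k\in C^\nu(\Re^n;U)$. For $0<|x|<r$, the identity $\sum_m\nabla\psi_m=0$ and (A.1) give

$$|\nabla\tilde k|=\Big|\sum_m\psi_m\nabla k_m+\sum_m(k_m-\kappa)\nabla\psi_m\Big|\le L+1.$$

Since $\tilde k$ is continuous at $0$, it is Lipschitz on the ball, and hence locally Lipschitz on $\Re^n$. $\lhd$
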